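# A Short Proof of the Sample Complexity of the $\ell_2$ Divergence Test

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the sample complexity theorem of Xie and Xie for the $\ell_2$ divergence test, with their procedure unchanged. We start from a second-moment inequality for the inner product of two independent copies of a random vector, obtained by conditioning on one copy. This inequality controls the training step, the type-I risk, and the type-II risk. The proof uses no Poissonization, covariance matrices, or case analysis, and its constants are explicit. We recover the original statement for every bounded range of the relative separation $\epsilon$. We also show that the original statement is false for unbounded $\epsilon$, and that our bound has the correct order in that regime.

## I. Introduction

Deciding whether two samples share a distribution is a basic step in non-parametric change detection. When the alphabet is large and observations are few, neither distribution can be learned accurately, and the distance between them must be estimated directly. Xie and Xie [1] do this with an inner product of two independent differences of empirical distributions, which they compare with a threshold learned from the data. Their optimality claim rests on a sample complexity theorem [1, Theorem 1]. It states that, up to logarithmic factors, $1/(\epsilon^2\|p\|_2)$ observations suffice to detect a separation $\|p-q\|_2\ge\epsilon\|p\|_2$, with no prior knowledge of $p$, $q$, or their norms.

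In this paper, we derive that theorem from one observation. When one factor of the inner product is fixed, the statistic is linear in the other, and its variance is a variance of sample means. The dependence among the counts of different symbols therefore never has to be computed. The resulting bound says that the root mean square of the statistic exceeds its mean by at most $\|p+q\|_2/M$, where $M$ is the block length. Both risks follow directly.

One correction to the statement is unavoidable. The theorem in [1] is asserted for every $\epsilon>0$, but for large $\epsilon$ the factor $\epsilon^{-2}$ must be replaced by $\epsilon^{-1}$. We prove the theorem for all $\epsilon>0$ with the factor $\max\{\epsilon^{-2},\epsilon^{-1}\}$, and we prove that the second term is necessary. The run-length and delay approximations in [1] are separate results and are not treated here.

Section II gives the set-up and reviews related work. Section III describes the test, states the results, and compares the proof with earlier ones. Section IV concludes. The Appendix contains the proofs.

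## II. Preliminaries

### A. Two-Sample Test With Relative Separation

Let $\Omega=\{1,\dots,n\}$ with $n\ge2$. We regard distributions on $\Omega$ as vectors in $\mathbb R^n$ and write $\|\cdot\|$ for the Euclidean norm, so that $n^{-1/2}\le\|p\|\le1$ for every distribution $p$. We observe independent samples $X^1$ and $X^2$, consisting of $N$ i.i.d. draws from $p$ and from $q$, respectively. The hypotheses are
$$
H_0:\ p=q,\qquad H_1:\ \|p-q\|\ge\epsilon\|p\|.
$$
The type-I and type-II risks are the probabilities of a wrong decision under $H_0$ and $H_1$. As in [1], $O(1)$ denotes a positive absolute constant.

Apart from the inequalities of Chebyshev and Cauchy–Schwarz, we use only the following case of Hoeffding's inequality [2]:
$$
\mathbb P\{\mathrm{Bin}(k,1/3)\ge k/2\}\le e^{-k/18}. \tag{1}
$$

### B. Related Work

Closeness testing in $\ell_2$ goes back to the collision statistics of Goldreich and Ron [3] and Batu et al. [4]. Chan et al. [5] obtained the optimal sample size for a Poissonized statistic. Diakonikolas et al. [6] obtained it for fixed sample sizes by computing fourth-order moments and covariances of the counts. Both results assume a known bound on $\|p\|$ and $\|q\|$. Diakonikolas and Kane [7] observed, in the setting of $\ell_1$ testing, that a bound on one of the two norms is enough. Canonne and Sun [8] simplified the analysis of a total variation tester by means of characteristic functions. Adaptive estimation of $\|p\|$ is studied in [9] and [10]. These works analyze statistics different from those in [1].

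Conditioning on one half of the data is an established device. The closest precedent for our argument is the bipartite collision tester of Diakonikolas, Gouleakis, Kane, and Rao [11]. They fix one sample, treat the statistic as a mean over the other, and apply the law of total variance under the uniform null after restricting the multiplicities. The cross U-statistics of Kim and Ramdas [12] rest on the same linearization. Our contribution is to apply a single bound for linear forms to both factors, which gives one inequality covering every part of the theorem.

The power estimate below is the classical Paley–Zygmund argument. The procedure, including its median and majority rules, is that of [1], and our treatment of its stopping rule follows that paper. The lower bound is the standard birthday argument, which is also used in [1].

## III. Weighted $\ell_2$ Divergence Test

We first state the second-moment inequality, which allows arbitrary weights. We then turn to uniform weights, the setting of the sample complexity theorem.

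### A. Test Statistic

Let $\omega,\omega'$ be the empirical distributions of two disjoint blocks of $L$ observations from $X^1$. Define $\zeta,\zeta'$ likewise from two blocks of $R$ observations from $X^2$. For a diagonal matrix $\Sigma$ of nonnegative weights, the statistic of [1] is
$$
\chi=(\omega-\zeta)^T\Sigma(\omega'-\zeta').
$$
An *individual test* with threshold $\ell$ rejects $H_0$ when $|\chi|>\ell$.

**Proposition 1 (Second Moment).** *Let $U,U'$ be i.i.d. random vectors in $\mathbb R^n$ with mean $\mu$. Suppose that a vector $v\ge0$ satisfies*
$$
\operatorname{Var}(a^TU)\le\sum_i v_ia_i^2\qquad\text{for all }a\in\mathbb R^n. \tag{2}
$$
*Then $Z=U^TU'$ has mean $\|\mu\|^2$, and*
$$
\operatorname{Var}Z\le\|v\|\big(2\|\mu\|^2+\|v\|\big),
\qquad\text{equivalently,}\qquad
\sqrt{\mathbb EZ^2}\le\|\mu\|^2+\|v\|. \tag{3}
$$

Condition (2) is easy to check. If $\xi$ is the empirical distribution of $Q$ draws from $p$, then $a^T\xi$ is an average of $Q$ independent variables, each with second moment $\sum_ip_ia_i^2$. Hence
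$$
U=\xi\quad\text{satisfies (2) with}\quad v=p/Q. \tag{4}
$$
Variances of independent terms add, so
$$
U=\Sigma^{1/2}(\omega-\zeta)\quad\text{satisfies (2) with}\quad v=\Sigma(p/L+q/R). \tag{5}
$$
In the latter case, $Z=\chi$.

### B. The Test With Uniform Weights

From now on, $\Sigma=I$ and $L=R=M$. The procedure of [1] has four design parameters: the positive integer $M$ and tolerances $\delta,\alpha,\beta\in(0,1/2)$.

*1) Specifying the threshold.* Put $m=\lceil\log_2n\rceil$ and $\rho_i=2^{-i/2}$. Let $S$ be the least positive integer with
$$
\mathbb P\{\mathrm{Bin}(2S,1/3)\ge S\}\le\delta/m.
$$
Let $Q_i=\lceil P_i\rceil$, where $P_i>0$ solves
$$
3\big[2^{7/4}P_i^{-1/2}\rho_i^{3/2}+2P_i^{-1}\rho_i\big]=\rho_i^2/3.
$$
Equivalently, $P_i=c/\rho_i$, where $2^{7/4}c^{-1/2}+2/c=1/9$. The left side is decreasing in $c$, and substitution gives $900<c<999$. Thus
$$
900/\rho_i\le Q_i\le1000/\rho_i. \tag{6}
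$$

**Algorithm 1 (Training step of [1]).** For $i=1,\dots,m$:

1. Cut the first $4SQ_i$ observations of $X^1$ into $2S$ pairs of blocks of length $Q_i$. Let $(\xi_s,\xi_s')$ be the empirical distributions of pair $s$.
2. Let $\Theta_i$ be the median of the $2S$ numbers $\theta_s=\xi_s^T\xi_s'$.
3. If $\Theta_i\ge2\rho_i^2/3$, or $i=m$, or $N<4SQ_{i+1}$, stop and return $\varrho=\Theta_i+\rho_i^2/3$.

Let $j$ be the least $i\ge1$ with $\rho_i\le\|p\|$. Since $\rho_m\le n^{-1/2}$, we have $j\le m$. Training is *successful* if it stops by stage $j$ and
$$
\|p\|^2\le\varrho\le3\|p\|^2. \tag{7}
$$

**Proposition 2 (Training Step).** *If $N\ge4SQ_j$, training is successful with probability at least $1-\delta$. A successful run uses at most $4SQ_j\le6000\,S/\|p\|$ observations.*

*2) Testing procedure.* Let $K$ be the least positive integer with
$$
\mathbb P\{\mathrm{Bin}(K,1/9)\ge K/2\}\le\alpha,
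\qquad
\mathbb P\{\mathrm{Bin}(K,2/3)\ge K/2\}\ge1-\beta.
$$
Run $K$ individual tests on disjoint blocks not used in training, each with threshold
$$
\ell=6\sqrt{2\varrho}/M.
$$
Reject $H_0$ if at least $K/2$ of them reject it.

**Theorem 1 (Sample Complexity).** *Suppose that $N\ge6000\,S/\|p\|+2KM$. This holds, for a suitable absolute constant, whenever*
$$
N\ge O(1)\left[\frac{\ln(\ln(n)/\delta)}{\|p\|}+\Big(\ln\frac1\alpha+\ln\frac1\beta\Big)M\right]. \tag{8}
$$

1. *Training is successful with probability at least $1-\delta$, and a successful run leaves enough observations for the $K$ individual tests.*
2. *Conditionally on successful training:*

   *(a) the type-I risk is at most $\alpha$;*

   *(b) for every $\epsilon>0$, the type-II risk is at most $\beta$, provided that*
$$
M\ge\frac{100}{\|p\|}\max\Big\{\frac1{\epsilon^2},\frac1\epsilon\Big\}. \tag{9}
$$

For $\epsilon\le1$, condition (9) is the condition $M\ge O(1)/(\epsilon^2\|p\|)$ of [1, Theorem 1], with constant $100$. On a larger range $\epsilon\le\epsilon_0$, it gives that theorem with constant $100\epsilon_0$.

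### C. Near-Optimality and Large Separations

The next result shows that the term $1/\epsilon$ in (9) cannot be dropped.

**Proposition 3 (Lower Bound).** *Let $p$ be uniform on $\Omega$, and let $0<\epsilon\le\sqrt{n-1}$. Consider a possibly randomized test that may know $p$ and reads $T$ observations from $q$. If its type-I risk is at most $\alpha$, and its type-II risk is at most $\beta$ for every $q$ satisfying $H_1$, then*
$$
T^2\ge(1-\alpha-\beta)\,\frac{n}{1+\epsilon^2}.
$$

For $\epsilon\le1$, this recovers the lower bound of order $\sqrt n$ in [1, Proposition 3].

The proposition also applies to the test of Section III-B, conditioned on successful training. The sample $X^1$ then acts as internal randomization, and $T=2KM$ however large $N$ is. For uniform $p$ and $1\le\epsilon\le\sqrt{n-1}$, the two risk bounds therefore force
$$
M\ge\frac{\sqrt{1-\alpha-\beta}}{2\sqrt2\,K}\cdot\frac1{\epsilon\|p\|}. \tag{10}
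$$
For fixed $\alpha$ and $\beta$, this matches (9) up to a constant factor.

**Remark 1 (The Original Statement for Unbounded $\epsilon$).** Take $p$ uniform and $\epsilon=n^{1/4}$. Then $\epsilon^2\|p\|=1$, so the condition printed in [1] permits a constant $M$. However, (10) requires $M$ to grow at least as $n^{1/4}$. Thus no absolute constant makes the printed statement true for all $\epsilon$. The gap is in the last step of its proof, where $M\ge O(1)/\|q\|$ is deduced from $M\ge O(1)/(\epsilon^2\|p\|)$ and $\|q\|\ge2\|p\|$. That deduction needs $\epsilon$ to be bounded.

### D. Comparison With Earlier Proofs

The proof in [1] writes $\chi$ as its mean plus three error terms. It bounds the bilinear term through the diagonal and off-diagonal entries of the multinomial covariance matrices, and then applies Chebyshev's inequality to each term. A second calculation of this kind handles the training statistic. Finally, the power condition is checked separately for $\|q\|\le2\|p\|$ and $\|q\|\ge2\|p\|$.

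Here the three-line calculation behind Proposition 1 replaces both covariance calculations and both error decompositions. The triangle inequality $\|p+q\|\le2\|p\|+\|p-q\|$ replaces the case analysis. In contrast with [5] and [6], no third or fourth moments of counts appear. The only variance we compute from the sampling model is that of a sample mean.

## IV. Conclusion

We have proved the sample complexity theorem for the $\ell_2$ divergence test from a single second-moment inequality, which serves for both the training step and the individual tests. The proof gives explicit constants and the correct dependence on the separation when the separation is large.

## Appendix

Parts A–C form the proof of Theorem 1. Part D is independent of them.

### A. Proof of Proposition 1 (Second Moment)

By independence, $\mathbb E[Z\mid U]=\mu^TU$, so $\mathbb EZ=\|\mu\|^2$. We use the law of total variance and apply (2) with $a=\mu$, with $a$ equal to the fixed value of $U$, and with $a$ a coordinate vector:
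$$
\begin{aligned}
\operatorname{Var}Z
&=\operatorname{Var}(\mu^TU)+\mathbb E\operatorname{Var}(U^TU'\mid U)\\
&\le\sum_iv_i\mu_i^2+\sum_iv_i\,\mathbb EU_i^2\\
&\le\sum_iv_i(2\mu_i^2+v_i).
\end{aligned}
$$
Since $v_i\le\|v\|$, this is at most $2\|v\|\|\mu\|^2+\|v\|^2$. Adding $\|\mu\|^4$ gives the second form of (3). $\square$

### B. Proof of Proposition 2 (Training Step)

For $i\le j$, the definition of $j$ and the bound $\|p\|\le1=\rho_0$ give $\|p\|\le\rho_{i-1}=\sqrt2\rho_i$. By (6),
$$
4SQ_j\le6000\,S/\|p\|
\qquad\text{and}\qquad
\|p\|/Q_i\le\rho_i^2/600.
$$

**Step 1.** Define the stage-$i$ statistics for every $i\le j$, whether or not the algorithm reaches that stage. By (3), (4), and Chebyshev's inequality,
$$
\mathbb P\Big\{\big|\theta_s-\|p\|^2\big|>\rho_i^2/3\Big\}
\le\frac{(\rho_i^2/600)(5\rho_i^2)}{\rho_i^4/9}<\frac1{12}. \tag{11}
$$
If the median is more than $\rho_i^2/3$ away from $\|p\|^2$, so are at least $S$ of the $2S$ independent variables $\theta_s$. By the definition of $S$, this has probability at most $\delta/m$. Hence, with probability at least $1-\delta$,
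$$
\big|\Theta_i-\|p\|^2\big|\le\rho_i^2/3\qquad\text{for all }i\le j. \tag{12}
$$

**Step 2.** Assume (12). Then $\Theta_j\ge\|p\|^2-\rho_j^2/3\ge2\rho_j^2/3$. Before stage $j$, neither $i=m$ nor $N<4SQ_{i+1}$ can hold. The algorithm therefore stops at a stage $k\le j$ with $\Theta_k\ge2\rho_k^2/3$. Together with (12), this gives $\rho_k^2/3\le\|p\|^2$, and so
$$
\|p\|^2\le\varrho=\Theta_k+\rho_k^2/3\le\|p\|^2+2\rho_k^2/3\le3\|p\|^2.\qquad\square
$$

**Remark 2 (Removing the Iterated Logarithm).** The same proof works with $S=\lceil\log_3(4/\delta)\rceil$. For $i\le j$, put $r_i=\|p\|/(\sqrt2\rho_i)\le2^{-(j-i)/2}$. Then $\|p\|/Q_i\le r_i\rho_i^2/600$, so the bound in (11) improves to $r_i/12$. Stage $i$ violates (12) with probability at most $\binom{2S}{S}(r_i/12)^S\le r_i3^{-S}$, and $\sum_{i\le j}r_i<4$. With this choice of $S$, the term $\ln(\ln(n)/\delta)$ in (8) becomes $\ln(1/\delta)$. This remark is not needed for Theorem 1.

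### C. Proof of Theorem 1 (Sample Complexity)

**Step 1 (Sample size).** By (1),
$$
S\le\lceil9\ln(m/\delta)\rceil,
\qquad
K\le\lceil18\ln(1/\min\{\alpha,\beta\})\rceil.
$$
We also have $m\le3\ln n$ and $\ln(\ln(n)/\delta)\ge\ln(2\ln2)>0$. Hence (8) implies $N\ge6000\,S/\|p\|+2KM$. The individual tests need $2KM$ observations from each sample, so part 1 follows from Proposition 2.

The event that training stops successfully at stage $k$, and its output on that event, depend only on the first $4SQ_k$ observations of $X^1$. Fix $k$ and any values of these observations for which this event occurs. The remaining observations keep their original law, and $\varrho$ is a constant satisfying (7). The $K$ individual tests are then independent.

By the definition of $K$, it suffices to show that each individual test rejects with probability at most $1/9$ under $H_0$ and at least $2/3$ under $H_1$. Put $d=\|p-q\|$. By Proposition 1 and (5),
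$$
\mathbb E\chi=d^2,
\qquad
\sqrt{\mathbb E\chi^2}\le d^2+\frac{\|p+q\|}{M}\le d^2+\frac{2\|p\|+d}{M}. \tag{13}
$$

**Step 2 (Type-I risk).** If $d=0$, then (13) and (7) give
$$
\mathbb P\{|\chi|>\ell\}\le\frac{\mathbb E\chi^2}{\ell^2}\le\frac{4\|p\|^2}{72\varrho}\le\frac1{18}.
$$

**Step 3 (Type-II risk).** If $d\ge\epsilon\|p\|$, then (9) makes both $\|p\|/M$ and $d/M$ at most $d^2/100$. By (7) and (13),
$$
\ell\le6\sqrt6\,\|p\|/M\le0.15\,d^2,
\qquad
\sqrt{\mathbb E\chi^2}\le1.03\,d^2.
$$
The Cauchy–Schwarz inequality now gives
$$
d^2=\mathbb E\chi
\le\ell+\mathbb E\big[\chi\,\mathbf 1\{\chi>\ell\}\big]
\le0.15\,d^2+1.03\,d^2\sqrt{\mathbb P\{\chi>\ell\}}.
$$
Therefore $\mathbb P\{|\chi|>\ell\}\ge(85/103)^2>2/3$. $\square$

### D. Proof of Proposition 3 (Lower Bound)

Let $k=\lfloor n/(1+\epsilon^2)\rfloor\ge1$, so that $2k\ge n/(1+\epsilon^2)$. If $q$ is uniform on a $k$-element subset of $\Omega$, then
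$$
\|p-q\|^2=1/k-1/n\ge\epsilon^2\|p\|^2.
$$
Let $\mathbb P_0$ be the law of the $T$ observations when $q=p$. Let $\mathbb P_1$ be their law when $q$ is uniform on a uniformly random $k$-element subset. Under either law, two given observations coincide with probability at most $1/k$. A repeated value thus occurs with probability at most $\eta=T^2/(2k)$.

It suffices to prove $\eta\ge1-\alpha-\beta$, so we may assume $\eta<1$. Let $\nu$ be the uniform law on sequences of $T$ distinct symbols. Both $\mathbb P_0$ and $\mathbb P_1$ are invariant under relabeling of $\Omega$, so each is at least $(1-\eta)\nu$ pointwise. Consequently,
$$
\alpha+\beta
\ge\mathbb P_0\{\text{reject}\}+\mathbb P_1\{\text{accept}\}
\ge(1-\eta)\big[\nu\{\text{reject}\}+\nu\{\text{accept}\}\big]
=1-\eta,
$$
where the probabilities include the randomization of the test. $\square$
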